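# One Dictionary for Labels and Features: Large-Vocabulary Minimax Rates for Distantly Supervised Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

The best-performing Conf-MPU tagger of Zhou, Li and Li (2022) uses one dictionary both to generate distant labels and to compute input features. We ask what this double use costs. In our model each name has one label and frequency at most $1/N$, and is listed independently with a known probability that depends on its label. The least covered entity type has coverage $c$, and non-entities have coverage $c_0\le c$. For $M$ classifiers that read the dictionary in common windows of $m$ names, the minimax regret has order

$$\sqrt{\Big(\frac1c+\frac{m}{1+\sqrt{c_0m}}\Big)\frac{\log M}{N}}.$$

The upper bound holds for every $N$. The lower bound holds against all learners when $c\le1/2$ and $cN\ge2e^{12cm}\log M$. In this range, the cost of lookups is linear in $m$ for positive-only dictionaries, and negative entries change its order only when $c_0m\gg1$. For positive-only dictionaries and fixed $m,c$, we also find the exact minimax constant for estimating a tagger's risk as $N\to\infty$.

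## 1 Introduction

Distantly supervised named entity recognition (DS-NER) replaces human annotation by matches against a dictionary. A dictionary misses many entities, so unmatched tokens are better regarded as unlabeled than as negative. Peng et al. (2019) therefore apply positive and unlabeled (PU) learning. Zhou et al. (2022) develop a multi-class version, MPU, and its confidence-based refinement, Conf-MPU.

The strongest model of Zhou et al. also receives *lexicon features*, which record dictionary matches around each token. In their ablation on BC5CDR with a small dictionary, these features raise the F1 score of Conf-MPU from 68.11 to 76.18.

However, their error bound does not cover this model. Neither do the PU bounds of Coudray et al. (2023) or Mansouri and Ben-David (2025). These analyses take the features to be fixed before any label is revealed. With lexicon features, one dictionary entry labels some tokens and changes the inputs of others. This raises the question:

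> How much harder does learning become when the labels and the features come from the same incomplete dictionary?

We answer it in the independent-listing model of Section 2, with known coverages. The dictionary may also have negative entries, as a stop-word list does. The PU setting is the case $c_0=0$. We prove three results.

- **The minimax rate.** For finite classes with common windows, the squared regret has order $\Lambda\log M/N$, where
$$\Lambda=\frac1c+\frac{m}{1+\sqrt{c_0m}}.\tag{1}$$
The constants are universal. The lower bound needs $c\le1/2$ and $cN\ge2e^{12cm}\log M$. Only the two smallest coverages appear: the second smallest prices the labels, and the smallest prices the lookups.
- **An exact constant.** For $c_0=0$ there is exactly one unbiased risk estimator. Its worst-case mean squared error is asymptotic to $\big(\frac{1-c}{c}+4m(1-c)^2\big)/N$. For fixed $m,c$ and $N\to\infty$, no estimator, biased or not, has a smaller worst-case constant.
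- **Adaptive lookups.** Minimizing this estimator over a finite class gives regret $O(\sqrt{(1/c+m)\log M/N})$, even if each classifier chooses its own $m$ lookups adaptively.

## 2 Preliminaries

This section defines the model and shows why the existing risk estimator needs a correction. Logarithms are natural unless a base is shown.

### 2.1 Random Dictionaries and Lexicon Features

Let $\mathcal X$ be a finite set of tokens in context, with a known distribution $p$. Each token $x$ has a name $w(x)$ in a finite vocabulary $V$. We assume

$$p_w:=\sum_{x:\,w(x)=w}p(x)\le 1/N\qquad(w\in V).$$

Each name has a fixed, unknown label $y_w\in\{0,1,\dots,k\}$, where $k\ge1$ and $0$ means non-entity.

The coverages $0\le c_0\le c_1\le\dots\le c_k<1$ are known, and $c:=c_1>0$. Put $\bar c_w=c_{y_w}$ and draw independent variables $\xi_w\sim\mathrm{Bernoulli}(\bar c_w)$. The dictionary has $D_w=y_w$ if $\xi_w=1$, in which case $w$ is *listed*. Otherwise $D_w=*$. The distant label $\tilde D_w$ is $D_w$ with $*$ replaced by $0$.

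A classifier returns a probability vector $f(x,D)$ on the labels. We consider two restrictions on its access to $D$.

- Given windows $Q(x)\subseteq V\setminus\{w(x)\}$ of size at most $m$, a *window classifier* depends on $D$ only through the entries in $Q(x)\cup\{w(x)\}$.
- A classifier is *$m$-sensitive* if, at every $(x,D)$, there are at most $m$ names $v\ne w(x)$ such that changing $D_v$ alone can change $f(x,D)$.

Window classifiers are $m$-sensitive. So are classifiers that read their own entry and make $m$ further adaptive lookups.

The loss is $\ell(a,i)=1-a^{(i)}$. This is the mean absolute error of Zhou et al., rescaled to $[0,1]$. The risk is

$$R(f,D)=\sum_xp(x)\,\ell\big(f(x,D),y_{w(x)}\big).$$

An *instance* consists of the tokens, their distribution, their names and windows, and a class $\mathcal F$ of at most $M\ge2$ window classifiers. A learner knows the instance and sees all of $D$. Its predictions $\hat f$ may be randomized and need not come from $\mathcal F$. Define

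$$\mathrm{Reg}=\mathbb E R(\hat f,D)-\min_{f\in\mathcal F}\mathbb E R(f,D),\qquad \mathcal R=\sup_{\text{instances}}\ \inf_{\text{learners}}\ \sup_y\ \mathrm{Reg}.$$

We do not assume that any member of $\mathcal F$ is correct.

### 2.2 Conf-MPU with Lexicon Features

Let $c_0=0$. Given confidence scores $\hat\lambda\in(0,1]$ and a threshold $\tau$, the Conf-MPU estimator is a nonnegative combination of terms of two kinds. An unlabeled token contributes $\mathbf 1_{\hat\lambda\le\tau}\,\ell(a,0)$, where $a$ is the prediction. A token labeled $i\ge1$ contributes

$$\max\{0,\ \ell(a,i)+\beta\,\ell(a,0)\},\qquad\beta=\mathbf 1_{\hat\lambda>\tau}/\hat\lambda-1.$$

At the default $\tau=1/2$, either $\beta=-1$ or $0\le\beta<1$. Predicting $i$ makes the term zero in the first case. In the second it attains the lower bound $\beta(2-a^{(i)}-a^{(0)})\ge\beta$.

Hence the classifier that copies $\tilde D_{w(x)}$ minimizes every term, whatever the confidence scores are. Yet it misses every unlisted entity. Training need not reach this minimizer, but a guarantee for all minimizers requires another objective.

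## 3 Methodology

We give two learners. The first is used when $c_0m\le1$, and the second when $c_0m\ge1$.

### 3.1 Masked MPU Learning

Let $D^{-w}$ be $D$ with the entry of $w$ set to $*$. Writing $w=w(x)$, define

$$\Delta_f(x,i)=\ell\big(f(x,D^{-w}),i\big)-\ell\big(f(x,D^{-w}),0\big).$$

The *masked MPU estimator* is

$$\hat R(f)=\sum_xp(x)\Big[\ell\big(f(x,D),\tilde D_w\big)+\sum_{i=1}^k\mathbf 1_{D_w=i}\,\frac{1-c_i}{c_i}\,\Delta_f(x,i)\Big].\tag{2}$$

It combines propensity weighting (Bekker et al., 2019) with the removal of an example's own label from its input (Wang et al., 2022).

**Proposition 1.** *For every classifier and labeling, $\mathbb E\hat R(f)=\mathbb ER(f,D)$. If $c_0=0$, no other function of $D$ has this expectation for all labelings.*

**Proof.** The true loss at $x$ is $\ell(f(x,D),\tilde D_w)+(1-\xi_w)\Delta_f(x,y_w)$, and $\Delta_f(x,0)=0$. Subtracting it from the bracket in (2) gives

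$$Z_f:=\hat R(f)-R(f,D)=\sum_{w:\,y_w\ne0}\chi_wG_{f,w},\tag{3}$$

where

$$\chi_w=\frac{\xi_w}{\bar c_w}-1,\qquad G_{f,w}=\sum_{x:\,w(x)=w}p(x)\Delta_f(x,y_w).$$

Since $G_{f,w}$ does not depend on $\xi_w$, each summand has mean zero.

Now let $c_0=0$, and suppose that $U(D)$ has mean zero under every $y$. Each possible dictionary $D$ is the complete entity list of exactly one labeling. Under that labeling $D$ has positive probability, and every other possible dictionary has fewer entries. Induction on the number of entries gives $U=0$. ∎

### 3.2 Ordered Learning with Negative Entries

Assume $c_0m\ge1$ and set $\delta=\frac14\sqrt{c_0/m}\le c_0/4$. For $0\le t\le\delta$, define $c_i(t)$ by

$$1-c_i(t)=(1-c_i)e^{\delta-t}.$$

Since $e^\delta-1\le2\delta$,

$$0\le c_i-c_i(t)\le2\delta(1-c_i)\le c_i/2.\tag{4}$$

Consider the following *reference process*. Independently, each name $w$ is listed at time $0$ with probability $c_{y_w}(0)$, and otherwise *arrives* after an exponential time of rate one. Its dictionary at time $\delta$ has the law of $D$.

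A *history* records the listed names with their labels and listing times. Write $D^t$ for its dictionary just before time $t>0$. In the reference process, a name of label $i$ that is listed by time $t$ has listing-time law $\nu_{i,t}$, where $\nu_{i,t}([0,u])=c_i(u)/c_i(t)$. Define

$$\rho_t(*)=e^{t-\delta},\qquad\rho_t(i)=\frac{c_i}{c_i(t)},\qquad L_t(x)=e^{t-\delta}\prod_{v\in Q(x)}\rho_t(D^t_v).$$

Along any history, an arrival of $w$ at time $t\in(0,\delta]$ charges each classifier

$$C_w(f)=\sum_{x:\,w(x)=w}p(x)L_t(x)\,\ell\big(f(x,D^t),y_w\big).$$

Let $\omega^t$ be the distribution on $\mathcal F$ proportional to $\exp(-\eta\sum C_w(f))$. The sum runs over arrivals before $t$, and $\eta=\sqrt{N\log M/\delta}$.

Given $D$, the *ordered learner* copies the entry of every listed name. For a token $x$ with an unlisted name, it takes three steps.

1. Draw $t$ uniformly from $(0,\delta)$.
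2. Give each listed name $v$ an independent time, drawn from $\nu_{D_v,t}$ if $v\in Q(x)$ and from $\nu_{D_v,\delta}$ otherwise.
3. Compute $\omega^t$ from this history, and predict $\sum_f\omega^t(f)f(x,D)$.

### 3.3 Insights into the Two Regimes

This subsection is informal and is not used in the proofs.

Masking removes the bias, but two names can still appear in each other's windows. These reciprocal pairs create the variance term proportional to $m$. Ordering the entries removes reciprocity, because each label is predicted only from earlier entries. However, the classifiers are then evaluated on a smaller dictionary, which importance weights must correct.

The weight $\rho_t(*)$ of an unlisted name must not depend on its unknown label. We ensure this by reducing the coverage of every class, including class $0$. A positive-only dictionary leaves no room for that reduction.

### 3.4 Estimation Error Bounds

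We first consider the evaluation of one classifier. Put

$$\sigma^2=\frac{1-c}{c}+4m(1-c)^2.$$

**Theorem 1.** *Every $m$-sensitive classifier satisfies $\mathbb E(\hat R(f)-R(f,D))^2\le\sigma^2/N$. If $c_0=0$, then for fixed $m$ and fixed coverages,*

$$\lim_{N\to\infty}N\sup_{\text{instances},\,f\in\mathcal F}\ \inf_T\ \sup_y\ \mathbb E\big(T(D)-R(f,D)\big)^2=\sigma^2,$$

*where the infimum is over all estimators.*

For $c_0=0$ and $c=1/2$, lookups therefore multiply the asymptotic minimax error by exactly $m+1$. We next turn to learning.

**Theorem 2.** *Let $\mathcal F$ consist of at most $M$ classifiers that are $m$-sensitive, and let $\hat f$ minimize (2) over $\mathcal F$. For every labeling,*

$$\mathrm{Reg}\le4\sqrt{\frac{(1/c+em)\log M}{N}}.$$

*Moreover, $\mathbb E[R(\hat f,D)-\min_fR(f,D)]$ is at most twice this bound.*

Our main result covers all values of $c_0$.

**Theorem 3.** *With $\Lambda$ as in (1), $\mathcal R\le10\sqrt{\Lambda\log M/N}$. If $c\le1/2$ and $cN\ge2e^{12cm}\log M$, then also*

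$$\mathcal R\ge\frac1{600}\sqrt{\frac{\Lambda\log M}{N}}.$$

The Appendix contains the three proofs.

## 4 Scope for DS-NER Classification

**Classifiers.** The lexicon features of Zhou et al. are match indicators. Such indicators are functions of the entries read, so the upper bounds allow them. When $c_0=0$, our lower bounds use one entity type and need only match indicators. A fixed architecture stored in $B$ bits has $\log M\le B$. We make no claim about computational efficiency.

**Distant labels.** The model treats names as atomic and unambiguous, entries as correct and independent, and the text distribution and coverages as known. It does not address span boundaries or coverage estimation. We report no experiments.

**Vocabulary size.** The lower bounds concern worst-case classes. Theorem 3 gives the order of the coefficient of $\sqrt{\log M/N}$ for large $N$. We do not determine the minimax regret when $cm$ is large and $cN/\log M$ is only polynomial in $cm$.

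## 5 Related Work

**DS-NER and PU learning.** Lexicon features are standard in supervised NER (Chiu and Nichols, 2016). Unbiased PU risk estimation goes back to du Plessis et al. (2014). For i.i.d. data and constant labeling probability $c$, Coudray et al. (2023) obtain the minimax rate $\sqrt{d/(cn)}$ with $n$ examples and VC dimension $d$. Our case $m=0$ has the same dependence on coverage. We know of no earlier minimax analysis of PU learning in which the features read the other revealed labels.

**Labels as features.** The closest work is that of Wang et al. (2022) on graph networks. They relate random label splitting to self-exclusion and, for linear models, to a regularizer. Their results describe the training objective, whereas ours give minimax rates. Ordering examples to avoid leakage is the idea behind CatBoost (Prokhorenkova et al., 2018) and progressive validation (Blum et al., 1999). Section 3.2 combines it with exponential weights (Freund and Schapire, 1997) and a token-specific change of listing times. Nachum et al. (2025) prove lower bounds for cross-validation that also stem from reusing data.

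**Techniques.** The second-moment formula (6) is the discrete Skorokhod isometry (Privault, 2008). Estimator (2) is in the spirit of Robbins's $u,v$ method, whose efficiency in mixture models is studied by Zhang (2005). Our lower bound in Theorem 1 follows that principle, using the van Trees argument (Gill and Levit, 1995). Lemma 1 differentiates a Laplace transform as in Janson (1990) and Chatterjee (2007). For fair bits and decision trees, its conclusion is a bound of the known type for Yao's box problem (Yao, 1990). Lemma 2 is a form of Assouad's method (Yu, 1997).

## 6 Conclusion

A dictionary can supply both labels and features, provided that learning accounts for the reuse. For independent entries, finite window classes and large vocabularies, the worst-case cost is the second term of (1). In that setting masked MPU learning is rate-optimal when $c_0m\le1$, which includes positive-only dictionaries. Above this threshold, negative entries reduce the cost from order $m$ to order $\sqrt{m/c_0}$.

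# Appendix

For a function $F$ of $\xi$, let $\partial_vF=F|_{\xi_v=1}-F|_{\xi_v=0}$. We have $|\Delta_f|\le1$. If $f$ is $m$-sensitive, it follows that at every $\xi$,

$$|G_{f,w}|\le p_w,\qquad\sum_v|\partial_vG_{f,w}|\le2mp_w.\tag{5}$$

A *block* of size $b$ is a set of $b$ names, each with one token whose window is the rest of the block. Instances built from blocks have equal token probabilities. In the lower bounds, the labels of a block lie in $\{0,1\}^b$, and $z$ denotes its part of the dictionary.

## A Proof of Theorem 1

**Upper bound.** Write $G_w=G_{f,w}$, and let sums run over entity names. For $v\ne w$, condition on all variables except $\xi_v,\xi_w$. Then $\chi_vG_w$ depends only on $\xi_v$ and has mean $(1-\bar c_v)\partial_vG_w$. The symmetric statement holds for $\chi_wG_v$. Therefore

$$\mathbb EZ_f^2=\sum_w\frac{1-\bar c_w}{\bar c_w}\,\mathbb EG_w^2+\sum_{v\ne w}(1-\bar c_v)(1-\bar c_w)\,\mathbb E[\partial_vG_w\,\partial_wG_v].\tag{6}$$

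By (5) and $|\partial_vG_w|\le2p_w$,

$$\sum_{v\ne w}|\partial_vG_w\,\partial_wG_v|\le\sum_{v\ne w}(\partial_vG_w)^2\le4m\sum_wp_w^2.$$

Since $\bar c_w\ge c$ and $\sum_wp_w^2\le1/N$, we obtain $\mathbb EZ_f^2\le\sigma^2/N$.

**An extremal classifier.** Let $c_0=0$. Take $n=\lceil N/b\rceil$ blocks of size $b=m+1$. The classifier $f$ copies listed names. On an unlisted name it predicts the parity of the number of listed names in the window. By (3),

$$nb\,Z_f=\sum_{j=1}^n\zeta(y^j,z^j),$$

where $(y^j,z^j)$ belongs to block $j$ and $\mathbb E[\zeta\mid y]=0$.

Suppose that all labels in a block are $1$. The coefficient of $\chi_w$ in $\zeta$ is then $\prod_{v\ne w}(-1)^{\xi_v}$. Its square is $1$, and each product of derivatives in (6) is $4$. Thus

$$\mathbb E[\zeta^2\mid y=\mathbf 1]=b\sigma^2.\tag{7}$$

As $\hat R(f)$ is observed, estimating $nb\,R(f,D)$ is equivalent to estimating $\sum_j\zeta(y^j,z^j)$.

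**A prior.** Fix a law $\mu$ of full support on $\{0,1\}^b$, and put $u_0(z)=\mathbb E_\mu[\zeta\mid z]$. Identify $y$ with its set of entities and $z$ with its set of listed names. The matrix $\mathbb P(z\mid y)$ is then square and triangular under inclusion, with positive diagonal. Hence some function $h(y)$ satisfies $\mathbb E_\mu[h\mid z]=u_0(z)$. It has $\mathbb E_\mu h=\mathbb E_\mu\zeta=0$.

Choose $\alpha>0$ with $\alpha\|h\|_\infty<1$. Draw $\theta$ from the density $\alpha^{-1}\cos^2(\pi\theta/2\alpha)$ on $[-\alpha,\alpha]$. Given $\theta$, draw the block labels independently from $(1+\theta h)\mu$.

The score of one observed block is $\dot l_\theta=u_0/(1+\theta u_0)$. Put $u_\theta(z)=\mathbb E_\theta[\zeta\mid z]$. Differentiating $\mathbb E_\theta u_\theta=0$ gives

$$\mathbb E_\theta[\partial_\theta u_\theta]=-\mathbb E_\theta[u_\theta\dot l_\theta].$$

**Lower bound.** Let $T$ be any estimator of $\sum_j\zeta(y^j,z^j)$. Conditioning on $\theta$ and the dictionary shows that its mean squared error is

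$$\mathbb E\Big(T-\sum_ju_\theta(z^j)\Big)^2+n\,\mathbb E\operatorname{Var}_\theta(\zeta\mid z).\tag{8}$$

Let $S$ be the $\theta$-derivative of the log joint density of $(\theta,z^1,\dots,z^n)$. The prior density vanishes at $\pm\alpha$, so integration by parts gives

$$\mathbb E\Big[\Big(T-\sum_ju_\theta(z^j)\Big)S\Big]=-n\,\mathbb E[u_\theta\dot l_\theta].$$

Also $\mathbb ES^2=n\,\mathbb E\dot l_\theta^2+\pi^2/\alpha^2$. By Cauchy–Schwarz, the first term of (8) is at least

$$\frac{n^2(\mathbb E[u_\theta\dot l_\theta])^2}{n\,\mathbb E\dot l_\theta^2+\pi^2/\alpha^2}.$$

Divide (8) by $n$, let $n\to\infty$, and then let $\alpha\to0$. The resulting lower bound is

$$\mathbb E_\mu u_0^2+\mathbb E_\mu\operatorname{Var}_\mu(\zeta\mid z)=\mathbb E_\mu\zeta^2.$$

If $u_0=0$, the second term of (8) alone gives this bound.

Finally, let $\mu$ tend to the point mass at $\mathbf 1$. The maximum risk dominates every Bayes risk. By (7), the minimax error for $R(f,D)$ is thus at least $(1-o(1))\,nb\sigma^2/(nb)^2$. Since $nb/N\to1$, Theorem 1 follows. ∎

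## B Proof of Theorem 2

Put $K=1/c+em$. The proof rests on a maximal inequality.

**Lemma 1.** *Consider at most $M$ sums $Z_f=\sum_{w:y_w\ne0}\chi_wG_{f,w}$, where $G_{f,w}$ does not depend on $\xi_w$ and satisfies (5). Then $\mathbb E\max_fZ_f\le4\sqrt{K\log M/N}$.*

*Proof of Lemma 1.* Sums again run over entity names. Set

$$H_{f,w}=\frac{p_w-G_{f,w}}2\in[0,p_w],\qquad Y_f=-\sum_w\chi_wH_{f,w}.$$

Then $Z_f=\sum_wp_w\chi_w+2Y_f$. The first term has mean zero and does not depend on $f$, so $\mathbb E\max_fZ_f=2\,\mathbb E\max_fY_f$. As $Y_f\le1$, we may assume $K\log M\le N$.

Fix $f$ and drop it from the notation. For any function $F$,

$$\mathbb E[\chi_vH_vF]=\mathbb E[(1-\xi_v)H_v\,\partial_vF].$$

For $\lambda\ge0$, on the event $\xi_v=0$ we have

$$-\partial_ve^{\lambda Y}=e^{\lambda Y}\big(1-e^{\lambda\partial_vY}\big)\le\lambda|\partial_vY|\,e^{\lambda Y}.$$

Since $0\le H_v\le1/N$, these two facts give

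$$\mathbb E[Ye^{\lambda Y}]\le\frac\lambda N\,\mathbb E\Big[e^{\lambda Y}\sum_v|\partial_vY|\Big].\tag{9}$$

Now $-\partial_vY=H_v/\bar c_v+\sum_{w\ne v}\chi_w\partial_vH_w$. Hence (5) implies

$$\sum_v|\partial_vY|\le\frac1c+mU,\qquad U=1+\sum_w\frac{p_w\xi_w}{\bar c_w}.$$

Each number $cNp_w/\bar c_w$ lies in $[0,1]$. By independence,

$$\log\mathbb Ee^{cNU}\le cN+\sum_w\bar c_w\big(e^{cNp_w/\bar c_w}-1\big)\le cN+(e-1)cN=ecN.$$

Let $\Psi(\lambda)=\log\mathbb Ee^{\lambda Y}$. Both $\Psi$ and $\Psi'$ are nonnegative for $\lambda\ge0$, because $\mathbb EY=0$. Let $\mathbb E_\lambda$ denote expectation under the density $e^{\lambda Y-\Psi}$, whose relative entropy is $\lambda\Psi'-\Psi$. The entropy variational inequality gives

$$cN\,\mathbb E_\lambda U\le ecN+\lambda\Psi'.$$

Substituting into (9),

$$\Psi'\le\frac{\lambda K}N+\frac{m\lambda^2}{cN^2}\Psi'.$$

For $\lambda\le N/K$, the last coefficient is at most $m/(cK^2)\le1/(4e)$. Thus $\Psi'\le2\lambda K/N$ and $\Psi\le\lambda^2K/N$ in this range. Summing the exponential moments over $f$ yields

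$$\mathbb E\max_fY_f\le\frac{\log M}\lambda+\frac{\lambda K}N.$$

The choice $\lambda=\sqrt{N\log M/K}\le N/K$ proves the lemma. ∎

For every $f\in\mathcal F$, minimality of $\hat f$ gives

$$R(\hat f,D)-R(f,D)\le Z_f-Z_{\hat f}.$$

Lemma 1 applies to both $(Z_f)$ and $(-Z_f)$, which proves the second assertion of Theorem 2. For the first assertion, $f$ is fixed and $\mathbb EZ_f=0$, so one application suffices. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

If $c_0m\le1$, then $K\le2e\Lambda$. Theorem 2 gives the claim because $4\sqrt{2e}<10$. We now assume $c_0m\ge1$ and analyze the ordered learner. Unless stated otherwise, expectations refer to the reference process.

**Size of the weights.** For a name $v$ of label $i$, (4) gives

$$\mathbb E\rho_t(D_v^t)^2=1+\frac{(c_i-c_i(t))^2}{c_i(t)(1-c_i(t))}\le1+\frac{8\delta^2}{c_0}=1+\frac1{2m}.$$

By independence, $\mathbb EL_t(x)^2\le e^{1/2}<2$.

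The arrival time of $w$ has density $1-c_{y_w}(t)\le1$ on $(0,\delta]$ and is independent of the other names. By Cauchy–Schwarz, an arrival at time $t$ satisfies

$$\max_fC_w(f)^2\le p_w\sum_{x:\,w(x)=w}p(x)L_t(x)^2.$$

Consequently,

$$\mathbb E\sum_{\text{arrivals }w}\max_fC_w(f)^2\le2\delta\sum_wp_w^2\le\frac{2\delta}N.$$

**Regret along the process.** Let $\bar C_w$ be the average of $C_w(f)$ under the weights in force just before $w$ arrives. For $a\ge0$ we have $e^{-a}\le1-a+a^2/2$. So this arrival changes the logarithm of the total unnormalized weight by at most $-\eta\bar C_w+\frac{\eta^2}2\max_fC_w(f)^2$. Summing over arrivals, we obtain for each $f$

$$\mathbb E\sum_{\text{arrivals }w}\big(\bar C_w-C_w(f)\big)\le\frac{\log M}\eta+\frac{\eta\delta}N=2\sqrt{\frac{\delta\log M}N}.\tag{10}$$

**Transfer to the actual dictionary.** Fix $x$ with name $w$, and fix $t$. For a history before $t$ in which $w$ is unlisted, put

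$$e_f(x,t)=\sum_{f'}\omega^t(f')\,\ell\big(f'(x,D^t),y_w\big)-\ell\big(f(x,D^t),y_w\big).$$

Let $\mathbb E^w$ average over the reference histories of the other names, keeping $w$ unlisted.

Conditionally on $D_w=*$, compare this law with that of the history built by the learner before time $t$. Names outside $Q(x)$ have the same law in both. A name in $Q(x)$ of label $i$ is listed with probability $c_i$ instead of $c_i(t)$, and its conditional listing-time law is $\nu_{i,t}$ in both. The likelihood ratio is therefore $\prod_{v\in Q(x)}\rho_t(D^t_v)$.

In the learner's history, $D^t$ agrees with $D$ on $Q(x)\cup\{w\}$. Since the loss is affine, the learner's excess loss over $f$ at $x$ is exactly $e_f(x,t)$. On listed names the learner has zero loss. Using $1-c_{y_w}=e^{t-\delta}(1-c_{y_w}(t))$, its expected excess risk over $f$ is at most

$$\frac1\delta\sum_xp(x)\int_0^\delta\big(1-c_{y_{w(x)}}(t)\big)\,\mathbb E^{w(x)}\big[L_t(x)e_f(x,t)\big]\,dt.$$

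Conditioning on each arrival time shows that this equals $1/\delta$ times the left side of (10). Hence

$$\mathrm{Reg}\le2\sqrt{\frac{\log M}{\delta N}}=4\Big(\frac m{c_0}\Big)^{1/4}\sqrt{\frac{\log M}N}.$$

Since $\sqrt{m/c_0}\le2\Lambda$ when $c_0m\ge1$, the upper bound follows.

### C.2 Lower Bound

We reduce the problem to finding one function on a block, and then construct that function. Lemmas 2 and 3 hold for any coverages $0\le c_0\le c\le1/2$ with $c>0$.

Let $\mu$ be the product law on $\{0,1\}^b$ with

$$\mu(y_v=1)=\frac{1-c_0}{2-c-c_0},$$

and put $s_v=1-2y_v$. Under $\mu$,

$$\mathbb E[s_v\mid z_v=*]=0,\qquad\mathbb P(z_v\ne*)\le c\le\tfrac12,\qquad\mathbb P(z_v=0)\le c_0/2.\tag{11}$$

For a function $h(y)$, define

$$\bar h(z)=\mathbb E_\mu[h\mid z],\qquad g_v(z)=\mathbf 1_{z_v=*}\,\mathbb E_\mu[s_vh\mid z],\qquad A=\frac1b\sum_v\mathbb E_\mu|g_v|.$$

Let $d=\lfloor\log_2M\rfloor$, so that $\frac12\log M\le d\le2\log M$.

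**Lemma 2.** *Suppose that $|h|\le B$, that $\mathbb E_\mu\bar h^2\le I$ with $I>0$, and that $N\ge db\max\{1,B^2/I\}$. There is an instance made of blocks of size $b$ on which every learner has, for some labeling,*

$$\mathrm{Reg}\ge\frac1{13}\sqrt{\frac{bA^2}I\cdot\frac dN}.$$

*Proof of Lemma 2.* Subtract $\mathbb E_\mu h$ from $h$. This does not increase $\mathbb E_\mu\bar h^2$, and by (11) it leaves each $g_v$ unchanged. Now $|h|\le2B$. Put

$$n=\lceil N/(db)\rceil\le2N/(db),\qquad\theta=(5nI)^{-1/2}.$$

Then $\theta|h|\le1$.

Take $d$ families of $n$ blocks each. There are at least $N$ names, as required. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_d$. Given these signs, draw the labels of each block in family $j$ independently from $(1+\varsigma_j\theta h)\mu$.

The class has one classifier $f_\varsigma$ for each sign vector. It copies listed names. On an unlisted name $v$ in family $j$, it predicts $s_v=\varsigma_j\operatorname{sgn}g_v(z)$, where $\operatorname{sgn}0=1$.

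Suppose that a learner predicts the vector $a$ at $v$, and put $t_v=a^{(0)}-a^{(1)}\in[-1,1]$. Its loss is at least $(1-t_vs_v)/2$. Its excess loss over $f_\varsigma$ is thus at least

$$\tfrac12\,\mathbf 1_{z_v=*}\,s_v\,(\varsigma_j\operatorname{sgn}g_v-t_v).$$

By (11),

$$\mathbb E_\mu\big[\mathbf 1_{z_v=*}\,s_v(1+\varsigma_j\theta h)\mid z\big]=\varsigma_j\theta g_v.$$

The expected excess loss is therefore at least

$$\frac\theta2\,\mathbb E'\big[\,|g_v|-\varsigma_jt_vg_v\big].\tag{12}$$

Here $\mathbb E'$ draws the block containing $v$ from $\mu$, independently of everything else.

Condition on that block, the other families and the learner's randomness. Only the other $n-1$ blocks of family $j$ now carry information about $\varsigma_j$. Under either sign, their observed law has $\chi^2$-divergence from the unperturbed law at most

$$(1+\theta^2I)^n-1\le e^{1/5}-1<\tfrac14.$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the two laws are within total variation distance $1/2$ of each other. The conditional mean of $\varsigma_jt_v$ thus has absolute value at most $1/2$. Hence (12) is at least $\frac\theta4\mathbb E_\mu|g_v|$.

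Averaging over names gives expected excess risk at least $\theta A/4$. For each labeling, the regret is at least the expected excess over any one classifier. So some labeling has regret at least $\theta A/4$. The lemma follows from $n\le2N/(db)$ and $4\sqrt{10}<13$. ∎

**Lemma 3.** *For each $b\ge1$ there are $h,B,I$ with $|h|\le B$, $\mathbb E_\mu\bar h^2\le I$, $B^2/I\le10^b$ and*

$$\frac{bA^2}I\ge\frac{b}{432\,(1+\sqrt{c_0b})}.$$

*Proof of Lemma 3.* Let $\phi_v=1+2s_v$ and $\psi_v=\mathbb E_\mu[\phi_v\mid z_v]$. By (11), $\psi_v$ equals $1$, $-1$ or $3$ when $z_v$ is $*$, $1$ or $0$, respectively. Only negative entries change $|\psi_v|$, and so

$$\kappa:=\mathbb E\psi_v^2\in[1,3],\qquad\gamma:=\operatorname{Var}(\psi_v^2)/\kappa^2\le32c_0.$$

Also $\mathbb E[s_v\phi_v\mid z_v=*]=2$.

Set $r=\min\{b,\lceil\frac18\sqrt{b/c_0}\,\rceil\}$, with $r=b$ if $c_0=0$. For independent uniform signs $\epsilon_J$ indexed by the $r$-subsets of the block, define

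$$h=\sum_{|J|=r}\epsilon_J\prod_{u\in J}\phi_u.$$

Then $|h|\le B:=\binom br3^r$, and

$$\mathbb E_\epsilon\mathbb E_\mu\bar h^2=I_0:=\binom br\kappa^r.$$

Sets $J$ that omit $v$ contribute nothing to $g_v$. Hence

$$g_v=2\cdot\mathbf 1_{z_v=*}\,\Gamma_v,\qquad\Gamma_v=\sum_{J\ni v}\epsilon_J\prod_{u\in J\setminus\{v\}}\psi_u,$$

and $\Gamma_v$ is independent of $z_v$. Taking expectations over both $\epsilon$ and $z$,

$$\mathbb E\Gamma_v^2=\binom{b-1}{r-1}\kappa^{r-1}\ge\frac{rI_0}{3b}.$$

The fourth moment of a sum with independent random signs is at most three times its squared variance. Applying this conditionally on $z$ gives

$$\mathbb E\Gamma_v^4\le3(\mathbb E\Gamma_v^2)^2\ \mathbb E(1+\gamma)^{|J_1\cap J_2|},$$

where $J_1,J_2$ are independent uniform $(r-1)$-subsets of a set of size $b-1$.

If $r=1$, the last expectation is $1$. Otherwise, a fixed set of size $j$ lies in $J_2$ with probability at most $(\frac{r-1}{b-1})^j$. Expanding over the subsets of $J_1$ gives

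$$\mathbb E(1+\gamma)^{|J_1\cap J_2|}\le\Big(1+\gamma\frac{r-1}{b-1}\Big)^{r-1}\le\exp\frac{64c_0(r-1)^2}b\le e.$$

By Hölder's inequality and $3e<9$,

$$\mathbb E|\Gamma_v|\ge\frac{(\mathbb E\Gamma_v^2)^{3/2}}{(\mathbb E\Gamma_v^4)^{1/2}}\ge\sqrt{\frac{rI_0}{27b}}.$$

Since $\mathbb P(z_v=*)\ge1/2$, the same lower bound holds for $\mathbb E_\epsilon A$.

Put $I=I_0+\mathbb E_\mu\bar h^2$, so that $\mathbb E_\epsilon\sqrt I\le\sqrt{2I_0}$. Some choice of signs then has $A\ge\sqrt{rI/(54b)}$. For this choice,

$$\frac{bA^2}I\ge\frac r{54}\ge\frac b{432(1+\sqrt{c_0b})},\qquad\frac{B^2}I\le\binom br9^r\le10^b.\qquad∎$$

It remains to obtain the two terms of $\Lambda$.

**The label term.** Take $b=1$ and $h=s_1$. By (11), we may use $B=1$ and $I=c$, and we have $A\ge1/2$. The assumption on $N$ implies $N\ge d/c$. Lemma 2 shows that $\mathcal R>0$ and

$$\mathcal R^2\ge\frac1{1352}\cdot\frac{\log M}{cN}.\tag{13}$$

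If $cm\le1$, then $\Lambda\le2/c$, and the proof is complete.

**The lookup term.** Suppose that $cm>1$. Put $q=\lfloor1/(2c)\rfloor$ and $b=\lfloor m/q\rfloor$. Then

$$\frac1{4c}\le q\le\frac1{2c},\qquad\frac m2\le bq\le m,\qquad b\le4cm.$$

Apply Lemmas 2 and 3 with parameter $N'=N/q$ and coverages

$$c'=1-(1-c)^q\le\tfrac12,\qquad c_0'=1-(1-c_0)^q\le\min\{c',qc_0\}.$$

The size condition holds because

$$N'\ge2cN\ge d\,e^{12cm}\ge d\,20^b\ge db\,10^b.$$

We convert this instance into one with the original coverages. Replace each name by $q$ equally frequent copies with a common label. The window of a copy consists of all other copies in its block, so it has size $bq-1\le m$. Each copy has frequency at most $1/N$.

Call an original name listed if one of its copies is listed. This produces a dictionary with coverages $c_0',c'$. Each classifier can compute the relevant part of that dictionary from its window and its own entry, and so keeps its risk.

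Conversely, the dictionary of copies can be simulated from the dictionary of original names. For a listed name the label, and hence the conditional law of its copies, is known. For an unlisted name no copy is listed. Averaging predictions over copies therefore turns any learner for the new instance into a learner for the old one with the same expected risk. The lower bound transfers:

$$\mathcal R^2\ge\frac1{169\cdot432}\cdot\frac{bq}{1+\sqrt{c_0'b}}\cdot\frac dN\ge\frac1{292032}\cdot\frac m{1+\sqrt{c_0m}}\cdot\frac{\log M}N.\tag{14}$$

Together, (13) and (14) give

$$\frac{\Lambda\log M}N\le(1352+292032)\,\mathcal R^2\le600^2\,\mathcal R^2.$$

This completes the proof of Theorem 3. ∎
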